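\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\seq}[1]{\langle #1\rangle}

\title{Pyramidal tours for the bipartite travelling salesman problem:\\
A proof without tour improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The even-odd bipartite travelling salesman problem asks for a shortest tour through the cities $1,\ldots,n$ in which odd and even cities alternate. Deineko, Klinz and Woeginger proved that for Van der Veen distance matrices some optimal tour is pyramidal and can be found in $O(n^2)$ time. We give a short, self-contained proof of their theorem. Once the distances between consecutive cities are normalised to zero, a degree count finds in every feasible tour a set of edges that pays for an entire pyramidal tour. The argument also supplies the algorithm, and it applies unchanged to relaxed Van der Veen matrices.

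\medskip\noindent{\bf Keywords.}
Combinatorial optimisation, bipartite travelling salesman problem, pyramidal tour, Van der Veen matrix, short proof.
\end{abstract}

\section{Introduction}

An instance of the \emph{travelling salesman problem} (TSP) specifies the distances between $n$ cities and asks for a shortest round trip through all of them. In the \emph{bipartite travelling salesman problem} (BTSP) half of the cities are blue, the other half are red, and the colour has to change at every step. Both problems are NP-hard, so one looks for conditions on the distances that make them tractable. For the TSP many such conditions are collected in the surveys~\cite{BSurv,GLS}.

\medskip
{\bf Motivation and previous work.}
The study of solvable cases of the BTSP began with Halton's shoelace problem~\cite{Halton}, which was generalised by Misiurewicz~\cite{Mis} and by Deineko and Woeginger~\cite{DW}. In these cases one fixed tour is always optimal. Caracciolo et al.~\cite{Car} obtained the same tour for points on a line with convex increasing costs. Garc\'{\i}a and Tejel~\cite{GT} gave an $O(n^6)$ algorithm for instances with the quadrangle property, which include points in convex position.

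Van der Veen~\cite{Veen} introduced a class of matrices for which the TSP has an optimal \emph{pyramidal} tour, that is, a tour which ascends from city $1$ to city $n$ and then descends. Deineko, Klinz and Woeginger~\cite{DKW} showed that the BTSP on these matrices is NP-hard. Their main theorem states that an optimal pyramidal tour does exist when the cities are coloured by parity.

The proof in~\cite{DKW} is the only earlier proof of this theorem that we know. (All comparisons refer to the arXiv version.) It has three ingredients. A tour improvement procedure repeatedly reverses a sub-tour in order to remove the smallest local minimum other than city $1$. The inequalities that justify these reversals, called the relaxed Van der Veen conditions, are derived by two separate recursive decompositions of four-term expressions. Finally, the running time is taken from the known dynamic programme for pyramidal tours.

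\medskip
{\bf Contribution and organisation of the paper.}
We prove the theorem by a direct comparison. After a normalisation, the Van der Veen conditions say that a feasible edge does not become more expensive when its smaller end is raised by two. A degree count shows that every feasible tour jumps over every even city below $n$ by an edge whose smaller end is odd. Raising the smaller ends of some of these edges gives all the nonzero edges of a pyramidal tour. Hence there are no reversals or intermediate tours, and the relaxed conditions need not be derived. The algorithm is a one-line recursion read off from the proof. We also give a proof of the hardness result of~\cite{DKW} that avoids its five cases.

The tools are classical. Adding constants to rows and columns is a standard transformation~\cite{GLS}, and it is used in the recognition algorithm of~\cite{DKW}. Cutting a pyramidal tour into blocks of consecutive cities underlies the usual dynamic programme~\cite{GLS}. Completing a set of edges to a tour at no cost is similar in spirit to Lawler's treatment of upper triangular matrices~\cite{Lawler}. Our contribution is to combine a suitable normalisation with the degree count.

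Section~\ref{sec:def} fixes the notation, Section~\ref{sec:main} contains the proofs and an example, and Section~\ref{sec:con} concludes the paper.

\section{Definitions and preliminaries}\label{sec:def}

Let $n=2k\ge4$, the case $n=2$ being trivial, and let $C=(c_{ij})$ be a real symmetric $n\times n$ matrix. A \emph{tour} $\tau$ is a Hamiltonian cycle on the cities $1,\ldots,n$. Its \emph{length} $c(\tau)$ is the sum of $c_{ij}$ over its edges $\{i,j\}$. A tour is \emph{pyramidal} if both of its paths from $1$ to $n$ are increasing.

Given a partition of the cities into sets $K_1$ and $K_2$ of size $k$, a tour is \emph{bipartite} if each of its edges joins $K_1$ to $K_2$. The BTSP asks for a shortest bipartite tour. An instance is \emph{pyramidally solvable} if some shortest bipartite tour is pyramidal. In the \emph{even-odd BTSP} the two sets are the odd and the even cities.

The matrix $C$ is a \emph{Van der Veen matrix} if
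\begin{equation}\label{eq:vdv}
c_{ij}+c_{j+1,m}\le c_{im}+c_{j,j+1}
\qquad\text{for } 1\le i<j<j+1<m\le n.
\end{equation}
Following~\cite{DKW}, we call $C$ a \emph{relaxed Van der Veen matrix} if
\begin{equation}\label{eq:rel}
c_{j,j+1}+c_{lm}\le c_{jl}+c_{j+1,m}
\end{equation}
for all cities $j,l,m$ with $l,m>j+1$ such that $l-j$ is odd and $m-j$ is even.

\section{Short proofs for the BTSP on (relaxed) Van der Veen matrices}\label{sec:main}

We begin with the hardness result, which explains why the colouring has to be restricted. It is not used afterwards.

\begin{theorem}[{\cite[Theorem 3.1]{DKW}}]
For $K_1=\{1,\ldots,k\}$ and $K_2=\{k+1,\ldots,2k\}$, the BTSP on Van der Veen matrices is NP-hard.
\end{theorem}

\begin{proof}
It is NP-complete to decide whether a bipartite graph $G$ with sides $K_1$ and $K_2$ has a Hamiltonian cycle~\cite{GJ}. For $i\ne j$ put $c_{ij}=|i-j|$ if $\{i,j\}$ is an edge of $G$, and $c_{ij}=|i-j|+1$ otherwise. Then~\eqref{eq:vdv} holds, since its left side is at most $m-i+1$ and its right side is at least $m-i+1$. Along any bipartite tour the terms $|i-j|$ add up to $2\sum_{j\in K_2}j-2\sum_{i\in K_1}i=2k^2$. So a bipartite tour has length at most $2k^2$ exactly when it is a Hamiltonian cycle of $G$.
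\end{proof}

We now come to the main theorem.

\begin{theorem}[{\cite[Theorem 3.2]{DKW}}]\label{thm:main}
For every $n\times n$ Van der Veen matrix, the even-odd BTSP has an optimal tour that is pyramidal. Such a tour can be found in $O(n^2)$ time.
\end{theorem}

\begin{proof}
We use only the following instances of~\eqref{eq:vdv}, in which $j=i+1$:
\begin{equation}\label{eq:short}
c_{i,i+1}+c_{i+2,m}\le c_{im}+c_{i+1,i+2}
\qquad\text{for } m-i\in\{3,5,7,\ldots\}.
\end{equation}

\noindent\emph{Normalisation.}
Subtracting a constant from all distances at one city changes all tour lengths equally. It also preserves~\eqref{eq:short}, where each of the four cities occurs once on each side. By doing this at the cities $2,3,\ldots,n$ in turn, we may assume that $c_{i,i+1}=0$ for all $i<n$. Now~\eqref{eq:short} reads $c_{im}\ge c_{i+2,m}$, so
\begin{equation}\label{eq:mono}
c_{im}\ge c_{i+2,m}\ge\cdots\ge c_{m-1,m}=0
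\qquad\text{for $i<m$ of different parity.}
\end{equation}

\noindent\emph{Pyramidal tours.}
Any even numbers $2=b_0<b_1<\cdots<b_r=n$ cut the cities $2,\ldots,n-1$ into blocks $B_t=\{b_{t-1},\ldots,b_t-1\}$, $1\le t\le r$. Let $\pi$ be the pyramidal tour that ascends from $1$ through $B_1,B_3,\ldots$ to $n$ and descends through the other blocks. Each block $B_t$ is visited in one direction and skipped in the other, by the edge $\{b_{t-1}-1,b_t\}$. All remaining edges join consecutive cities. Hence $\pi$ is bipartite and
\begin{equation}\label{eq:pi}
c(\pi)=\sum_{t=1}^r c_{b_{t-1}-1,\,b_t}.
\end{equation}

\noindent\emph{Comparison.}
Let $\tau$ be any bipartite tour. For every even city $b<n$, the tour has an edge $\{a,b'\}$ with $a$ odd, $b'$ even and $a<b<b'$. Otherwise the $b$ tour edges at $1,3,\ldots,b-1$ would all end in $2,4,\ldots,b$. They would use up the degrees of these cities, and no edge of $\tau$ would leave $\{1,\ldots,b\}$.

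Start with $b=2$ and pass from $b$ to $b'$ until $n$ is reached. This gives even numbers $2=b_0<\cdots<b_r=n$ and edges $\{a_t,b_t\}$ of $\tau$ with $a_t$ odd and $a_t\le b_{t-1}-1$. These edges are distinct, as their even ends are. By~\eqref{eq:mono}, neither dropping the other edges of $\tau$ nor raising $a_t$ to $b_{t-1}-1$ increases the total length. Thus
\[
c(\tau)\ \ge\ \sum_{t=1}^r c_{a_t,b_t}\ \ge\ \sum_{t=1}^r c_{b_{t-1}-1,\,b_t}\ =\ c(\pi).
\]

\noindent\emph{Algorithm.}
It follows that any sequence $b_0,\ldots,b_r$ minimising~\eqref{eq:pi} gives an optimal tour $\pi$. The minimum equals $f(n)$, where $f(2)=0$ and
\[
f(m)=\min\{f(b)+c_{b-1,m}:\ b=2,4,\ldots,m-2\}
\qquad\text{for } m=4,6,\ldots,n.
\]
Normalising $C$, computing $f$ and tracing back the minimisers takes $O(n^2)$ time.
\end{proof}

Since the proof relies on~\eqref{eq:short} alone, it also gives the extension in \cite[Corollary~3.3]{DKW}.

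\begin{corollary}
Theorem~\ref{thm:main} remains true for relaxed Van der Veen matrices.
\end{corollary}

\begin{proof}
Substituting $(i,m,i+2)$ for $(j,l,m)$ in~\eqref{eq:rel} gives~\eqref{eq:short}.
\end{proof}

Although we do not need it, the converse holds too: \eqref{eq:short} implies~\eqref{eq:rel}. Normalising does not affect~\eqref{eq:rel}, and turns it into $c_{lm}\le c_{jl}+c_{j+1,m}$. By~\eqref{eq:mono} both terms on the right are nonnegative, the first is at least $c_{lm}$ if $m<l$, and the second is at least $c_{lm}$ if $l<m$. So the $(k-1)^2$ inequalities~\eqref{eq:short} describe exactly the relaxed Van der Veen matrices.

\medskip
As an illustration, take the rectilinear instance with $12$ cities from \cite[Section~4]{DKW}. Normalisation shortens every tour by $236$ and leaves the following distances between odd and even cities.
\[
\begin{array}{r|rrrrrr}
   & 2 & 4 & 6 & 8 & 10 & 12\\ \hline
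 1 & 0 & 10 & 12 & 32 & 38 & 44\\
 3 & 0 & 0 & 4 & 22 & 28 & 34\\
 5 & 2 & 0 & 0 & 16 & 22 & 28\\
 7 & 34 & 16 & 0 & 0 & 6 & 12\\
 9 & 58 & 24 & 10 & 0 & 0 & 6\\
11 & 80 & 26 & 18 & 2 & 0 & 0
\end{array}
\]
In the tour $\tau=\seq{1,6,3,8,5,12,9,10,11,4,7,2,1}$ the edges $\{1,6\}$, $\{3,8\}$ and $\{5,12\}$ jump over the cities $2$, $6$ and $8$, respectively. The proof replaces them by $\{1,6\}$, $\{5,8\}$ and $\{7,12\}$. This yields $\pi=\seq{1,2,3,4,5,8,9,10,11,12,7,6,1}$, of normalised length $12+16+12=40$. The values $f(2),f(4),\ldots,f(12)$ are $0,10,12,28,34,40$, so this $\pi$ is in fact optimal.

\section{Conclusion}\label{sec:con}

We derived the theorem of Deineko, Klinz and Woeginger, with its running time and its extension to relaxed Van der Veen matrices, from the monotonicity~\eqref{eq:mono} and one degree count. As a by-product, the $\Theta(n^3)$ relaxed conditions reduce to $(k-1)^2$ inequalities, so for a given numbering of the cities they can be tested in $O(n^2)$ time. We have not treated the problem of finding such a numbering, for which \cite{DKW} gives an $O(n^4)$ algorithm. It would be interesting to know whether~\eqref{eq:mono} leads to a faster one.

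\end{document}
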